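\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Sharp Horizon Threshold for Self-Enforcing Decentralized Task Offloading in Multi-Access Edge Computing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ selfish devices that divide their tasks between a local processor and a shared preemptive edge server (ES), trading power against age of information (AoI). The mean-field equilibrium (MFE) of this game can be far from the centralized optimum. We determine how long the devices must share the ES before they can do better. The game is repeated over $T$ independent steady-state frames, the ES carries a positive background load, and each device observes only its own packets. A stationary operating point is called implementable if its costs and load are approached by $\epsilon$-Nash equilibria with $\epsilon\to0$ as $N\to\infty$. We prove that if $T=O(N)$, only MFEs are implementable. If $T/N\to\infty$, so is every Pareto-optimal point at which no device pays more than its minmax cost. For identical devices this includes the centralized optimum. The protocol needs known system parameters, but no messages, payments or changes to the ES: the devices pool their loss statistics by modulating their offloading rates. Review strategies without such pooling need $T=\Omega(N^2)$. We do not assume that the traffic of the other devices is Poisson.
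\end{abstract}

\section{Introduction}
In a multi-access edge computing (MEC) system, many power-limited devices use one nearby server to obtain timely results. Every offloaded task congests that server for everyone else. Aggarwal, Zaman, Bastopcu, Ulukus and Ba\c{s}ar \cite{source,journal} model this conflict as a game whose costs combine power with the age of information (AoI) \cite{survey}. They use a mean-field game (MFG) \cite{huang,lasry} to compute policies that require no communication among the devices, and they ask in \cite{source} how the decentralized approach compares with central optimization.

The MFG treats each device as too small to be noticed. Devices, however, share a server for a long time, and a small effect that persists can eventually be detected. In this work, we ask: 1) for which horizons is the mean-field equilibrium (MFE) the only stationary behavior that selfish devices can sustain, and 2) beyond those horizons, can they reach the centralized optimum while remaining fully decentralized?

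\textit{Related Work:} Noise makes a single player negligible in a large repeated game \cite{green,sabourian,flp}. Quantitative versions of this principle are due to Pai, Roth and Ullman \cite{pai} and to Sugaya and Wolitzky \cite{sw1,sw2}, and our impossibility proof is of the same information-theoretic kind. The work \cite{sw2} also proves near-converses for exact equilibria under identification conditions on the monitoring. Folk theorems with private monitoring, such as \cite{sugaya}, fix the number of players. In MFG theory, closed-loop equilibria converge to mean-field solutions over a fixed horizon \cite{lacker}, but need not do so over an infinite horizon when every player observes all states \cite{cr}. Repeated AoI games for medium access are studied in \cite{ages,tyagi}.

The closest protocol is that of Phan, Park and van der Schaar \cite{phan}. It adapts Radner's statistical review of a partner's behavior \cite{radner} to random access, with each node testing its own acknowledgments. In our system one device moves the loss probability of another by only $O(1/N)$, so such a test needs order $N^2$ frames. To pass this barrier we borrow two further ideas: computing sums through a shared channel \cite{nazer}, and amplifying weak private opinions by a majority step \cite{breathe,pull}. The latter spreads one bit among $N$ obedient agents in $O(N\log N)$ rounds of noisy sampling \cite{pull}.

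Our contributions are as follows. We repeat the game of \cite{source} over $T$ independent steady-state frames, with an arbitrarily small background load at the edge server (ES), and we use $\epsilon$-Nash equilibrium with $\epsilon\to0$ as the solution concept. We show that the MFEs are the only sustainable stationary operating points when $T=O(N)$. When $T/N\to\infty$, every individually rational Pareto-optimal point is sustainable (Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}). There is no logarithmic gap between the two regimes. The positive result is obtained from an explicit protocol in which each device keeps a few counters (Theorem~\ref{thm:prot}). We also prove that individual review cannot succeed when $T=o(N^2)$ (Theorem~\ref{thm:short}). In examples, the centralized optimum halves the MFE cost of identical devices asymptotically, and with two device types the sustainable gain is unbounded.

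\textbf{Notations:} We write $[N]=\{1,\dots,N\}$, and KL stands for the Kullback--Leibler divergence. Logarithms are natural. Positive constants $c,C$, and those hidden in $O(\cdot)$, may change from line to line. They depend only on the model parameters and on the operating point under discussion, never on $N$, $T$ or the strategies.

\section{$N$-User Repeated MEC Game Problem}
Device $i\in[N]$ has a type $\phi_i$ in a finite set $\Phi$. The number of devices of type $\phi$ is within one of $N\PP(\phi)$, where $\PP(\phi)>0$. Tasks reach a device of type $\phi$ as a Poisson process of rate $\lambda_\phi$. As in \cite{source}, a \emph{policy} is a triple $x=(p,\mu_1,\mu_2)$. Each task goes with probability $p$ to a local processor of rate $\mu_2$. Otherwise it goes to a transmitter of rate $\mu_1$, and from there to the ES, whose rate is $N\mu_3$. All service times are exponential and independent. At every server, an arrival preempts and discards the packet in service. Results return from the ES instantly. The ES also receives Poisson background traffic of rate $N\beta$, where $\beta>0$ is fixed.

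The policy set $X_\phi$ is any compact subset of $[0,1]\times(0,\infty)^2$, and $\bar\mu$ denotes the largest allowed value of $\mu_1$. Put $a=\lambda_\phi p$ and $b=\lambda_\phi(1-p)$. The device sends packets to the ES at rate
\begin{equation*}
r_\phi(x)=\frac{b\mu_1}{b+\mu_1},
\end{equation*}
which we assume is not constant on $X_\phi$. Its average power is $P_\phi(x)=r_\phi(x)+\eta_\phi\mu_2^3\,a/(a+\mu_2)$, with $\eta_\phi>0$. Its AoI is the time since the arrival of its most recent task that has been completed. For a policy profile $\bm x$, let $\Delta^{(N)}_i(\bm x)$ be the steady-state mean AoI. The cost of device $i$ and the load of the ES are
\begin{align*}
J_{N,i}(\bm x)&=P_{\phi_i}(x_i)+V_{\phi_i}\Delta^{(N)}_i(\bm x),\\
\rho(\bm x)&=\frac1{\mu_3}\Big(\beta+\frac1N\sum_{j}r_{\phi_j}(x_j)\Big),
\end{align*}
where $V_\phi>0$.

The game is played in frames $t=1,\dots,T$. In frame $t$ the devices choose $\bm x(t)$ simultaneously, and device $i$ pays $J_{N,i}(\bm x(t))$. The frame is a window $[0,1]$ of an independent steady-state copy of the system under $\bm x(t)$. A device observes its own processor and transmitter during the window. For each packet that it sends in the window, it learns whether and when the result returns. It observes nothing else. A \emph{strategy} $\sigma_i$ maps the device's own past choices and observations to a distribution on $X_{\phi_i}$. The model parameters, $N$ and $T$ are known to all.

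\begin{problem}[$N$-user repeated game problem]\label{prob:rep}
Given the strategies $\sigma_{-i}$ of the others, device $i$ chooses $\sigma_i$ to minimize
\begin{equation}\label{eq:cost}
\bar J_i(\sigma)=\E\Big[\frac1T\sum_{t=1}^TJ_{N,i}(\bm x(t))\Big].
\end{equation}
\end{problem}

A profile $\sigma$ is \emph{$\epsilon$-Nash} if no device can lower \eqref{eq:cost} by more than $\epsilon$ by changing its strategy. We write $\rho_t=\rho(\bm x(t))$.

\section{Age of Information and Feedback Calculation}
This section gives four estimates for a single frame. We use two facts throughout. First, the sending times of a device can be realized as a subset of a Poisson process of rate $\bar\mu$. Second, we may attach to every packet its own ES service time. The packet then succeeds exactly when no other arrival falls in its \emph{service interval}, which starts at its sending time and has this length.

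\subsection{Average AoI}
In the mean-field system with load $\rho$, each sent packet returns instantly with probability $q=1/(1+\rho)$, independently of everything else. Older packets never affect newer ones. The age along each of the two paths is therefore distributed as the time to the first completion from an empty start, and the two ages are independent.

With $s=b+\mu_1$, the survival function of the offloading age has Laplace transform $(z+s)/(z^2+sz+qb\mu_1)$. That of the local age is $(\mu_2e^{-at}-ae^{-\mu_2t})/(\mu_2-a)$. Integrating the product of the two survival functions recovers the mean-field AoI of \cite{source}:
\begin{equation}\label{eq:aoi}
\Delta_\phi(x,\rho)=\frac{(a+s)(\mu_2+s)(a+\mu_2)+qb\mu_1s}{(a^2+as+qb\mu_1)(\mu_2^2+\mu_2s+qb\mu_1)}.
\end{equation}
Put $J_\phi(x,\rho)=P_\phi(x)+V_\phi\Delta_\phi(x,\rho)$. For $x\in X_\phi$ and $0\le\rho\le(\beta+\bar\mu)/\mu_3$, the denominator in \eqref{eq:aoi} is bounded away from zero. Hence $J_\phi$ and $\partial_\rho J_\phi$ are continuous and bounded. Removing returned packets cannot lower the age, so $J_\phi$ is nondecreasing in $\rho$.

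\begin{lemma}\label{lem:cost}
For all $\bm x$ and $i$,
$|J_{N,i}(\bm x)-J_{\phi_i}(x_i,\rho(\bm x))|\le CN^{-1/2}$.
\end{lemma}
\begin{IEEEproof}
Let $Y$ and $Y'$ be the ages at time $0$ in the $N$-user and mean-field systems. One of $a,b$ is at least $\lambda_\phi/2$, and the total arrival intensity at the ES is at most $N(\beta+\bar\mu)$. Thus, whatever the past, each unit interval contains both the arrival and the completion of a task of device $i$ with probability at least $c$. It follows that $Y$ and $Y'$ have uniform exponential tails. Choose $t_0=C\log(2N)\ge1$ so that the tails beyond $t_0$ contribute at most $1/N$ to each mean.

Let $I_1,\dots,I_n$ be the service intervals of the packets that $i$ sends in $[-t_0,0]$, and let $U$ be their union. Its length satisfies $\E|U|^2\le Ct_0^2/N^2$. With probability $1-O(t_0/N)$, no $I_k$ contains time $0$ or a later packet of $i$. On this event the intervals are disjoint, and packet $k$ returns by time $0$ exactly when no foreign arrival hits $I_k$.

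Given $U$, the packets of another device $j$ in $U$ have constant mean density $r_j=r_{\phi_j}(x_j)$, and their number has second factorial moment at most $(\bar\mu|U|)^2$. Their law is therefore within $C|U|^2$ in total variation of a Poisson process of rate $r_j$ on $U$. At a total error of $Ct_0^2/N$, we may thus replace the foreign traffic by a Poisson process of rate $\Lambda=N\mu_3\rho(\bm x)-r_i$, and then the hits by conditionally independent events of probabilities $1-e^{-\Lambda|I_k|}$. Averaging over the lengths $|I_k|$, the packets now return independently with probability $N\mu_3/(N\mu_3+\Lambda)=q+O(1/N)$.

Hence $|\PP(Y>t)-\PP(Y'>t)|\le Ct_0^2/N$ for $t\le t_0$. Integration gives $|\E Y-\E Y'|\le Ct_0^3/N\le CN^{-1/2}$.
\end{IEEEproof}

\subsection{Feedback of a Device}
Let $S_j$ indicate that device $j$ sends a packet in the window. Let $F_j$ indicate that it does so and that its first such packet is preempted at the ES. In the next two lemmas the devices draw their policies independently from arbitrary distributions. We write $r_k$ for the mean sending rate of device $k$ and $\rho$ for the mean load. Put $e_j=\PP(S_j=1)$ and, when $e_j>0$, $\ell_j=\PP(F_j=1\mid S_j=1)$.

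\begin{lemma}\label{lem:loss}
(a) $\ell_j=\rho/(1+\rho)+O(1/N)$.

(b) If a device $k\ne j$ changes its distribution so that $r_k$ changes by $d$, then $\ell_j$ changes by
\begin{equation*}
\frac{d}{N\mu_3(1+\rho)^2}+O(N^{-2}).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $G_k(y)$ be the probability that $k$ sends nothing in a given interval of length $y/N$. By stationarity and the Bonferroni inequalities,
\begin{equation}\label{eq:G}
0\le G_k(y)-(1-r_ky/N)\le(\bar\mu y/N)^2/2 .
\end{equation}
Let $H_j(y)\ge1-\bar\mu y/N$ be the probability, given $S_j=1$, that $j$ sends nothing within time $y/N$ after its first packet. By independence,
\begin{equation}\label{eq:ell}
1-\ell_j=\int_0^\infty\mu_3e^{-(\mu_3+\beta)y}H_j(y)\prod_{k\ne j}G_k(y)\,dy .
\end{equation}
Put $\bar r=N^{-1}\sum_kr_k$. All factors lie in $[0,1]$, so \eqref{eq:G} gives
\begin{equation*}
H_j(y)\prod_{k\ne j}G_k(y)=e^{-\bar ry}+O\big((y+y^2)/N\big).
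\end{equation*}
The same holds with one factor $G_k$ omitted. Since $\mu_3+\beta+\bar r=\mu_3(1+\rho)$, part (a) follows. In part (b), $G_k(y)$ changes by $-dy/N+O(y^2/N^2)$. Substitute this in \eqref{eq:ell} and use $\int_0^\infty\mu_3ye^{-\mu_3(1+\rho)y}dy=1/(\mu_3(1+\rho)^2)$.
\end{IEEEproof}

The observations of different devices are dependent, since their packets preempt one another. Sums of them still concentrate.

\begin{lemma}\label{lem:conc}
Let $Z=\sum_{j\in\mathcal I}(F_j-\theta_jS_j)$, with $\mathcal I\subseteq[N]$ and $\theta_j\in[0,1]$. There is a constant $C_0$ such that $\E e^{z(Z-\E Z)}\le e^{C_0Nz^2}$ for $|z|\le1$.
\end{lemma}
\begin{IEEEproof}
Split the background traffic into $N$ independent streams of rate $\beta$. Let $\xi_k$ consist of the $k$th stream together with the sending times and ES service times of device $k$. The $\xi_k$ are independent and determine $Z$. The number $n_k$ of arrivals of $\xi_k$ in $[0,1]$ is dominated by a Poisson variable of mean $\beta+\bar\mu$.

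The fate of a packet depends only on its service time and on the next arrival. Deleting $\xi_k$ therefore changes the fates of at most $n_k+1$ other packets sent in the window. So replacing $\xi_k$ by a copy $\xi_k'$ changes $Z$ by at most $n_k+n_k'+4$. The $k$th increment $\delta_k$ of the Doob martingale of $Z$ thus satisfies $|\delta_k|\le n_k+C$, and
\begin{equation*}
\E[e^{z\delta_k}\mid\xi_1,\dots,\xi_{k-1}]\le1+z^2\E[(n_k+C)^2e^{n_k+C}].
\end{equation*}
The right side is at most $e^{C_0z^2}$. Multiply over $k$.
\end{IEEEproof}

\subsection{Influence of One Device}
The next lemma is the only place where $\beta>0$ is needed.

\begin{lemma}\label{lem:kl}
Fix $\bm x_{-i}$ and a set $\mathcal I$ of devices with $i\notin\mathcal I$. For any two policies of device $i$, the KL divergence between the two joint laws of the observations of $\mathcal I$ in one frame is at most $C|\mathcal I|/N^2$.
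\end{lemma}
\begin{IEEEproof}
Condition on the tasks, sending times and service times of all devices other than $i$. Their law does not depend on $x_i$. Let $U$ be the union of the service intervals of the packets that $\mathcal I$ sends in the window. The observations of $\mathcal I$ are now a function of one point process on $U$, the superposition of the background traffic and the packets of $i$.

Under the two policies, this process has intensities $\nu,\nu'\in[N\beta,N\beta+\bar\mu]$ with respect to its own history. The likelihood formula for point processes \cite[Ch.~VI]{bremaud} gives the divergence
\begin{equation*}
\E\!\int_U\!\Big(\nu\log\frac{\nu}{\nu'}-\nu+\nu'\Big)\le\E\!\int_U\!\frac{(\nu-\nu')^2}{\nu'}\le\frac{\bar\mu^2|U|}{N\beta}.
\end{equation*}
Finally, $\E|U|\le|\mathcal I|\bar\mu/(N\mu_3)$, and data processing completes the proof.
\end{IEEEproof}

\section{Mean-Field Game and the Horizon Threshold}
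An \emph{operating point} $m=(m_\phi)_{\phi\in\Phi}$ assigns to each type a probability distribution on $X_\phi$. Its rates, load and costs are
\begin{gather*}
r_\phi(m)=\int r_\phi\,dm_\phi,\quad
\rho(m)=\frac{\beta+\sum_\phi\PP(\phi)r_\phi(m)}{\mu_3},\\
J_\phi(m)=\int J_\phi(x,\rho(m))\,dm_\phi(x).
\end{gather*}
Let $W_\phi(\rho)=\min_{x\in X_\phi}J_\phi(x,\rho)$. The point $m$ is an \emph{MFE} if $J_\phi(m)=W_\phi(\rho(m))$ for all $\phi$. This is the optimality and consistency requirement of \cite{source}, with randomized policies allowed. We compare it with the following benchmark.

\begin{problem}[Centralized problem]\label{prob:central}
Minimize $\sum_\phi\PP(\phi)J_\phi(m)$ over all operating points $m$.
\end{problem}

A minimizer exists by compactness. The empirical policy distributions in any frame form an operating point. By Lemma~\ref{lem:cost}, a controller that dictates all policies in every frame therefore cannot beat this minimum by more than $O(N^{-1/2})$.

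A profile $\sigma$ \emph{$\epsilon$-implements} $m$ if it is $\epsilon$-Nash and
\begin{equation}\label{eq:impl}
\max_i|\bar J_i(\sigma)-J_{\phi_i}(m)|\le\epsilon,\quad
\E\frac1T\sum_{t}|\rho_t-\rho(m)|\le\epsilon .
\end{equation}
Given horizons $(T_N)$, the point $m$ is \emph{implementable} if it is $\epsilon_N$-implemented in the $N$-user game for some $\epsilon_N\to0$.

Let $x_\phi^+$ and $x_\phi^-$ maximize and minimize $r_\phi$, with rates $r_\phi^+>r_\phi^-$. Let $\rho_{\max}$ be the load when every type uses $x_\phi^+$, so that $W_\phi(\rho_{\max})$ is the \emph{minmax cost}. We call $m$ \emph{enforceable} if the following hold for all $\phi$:
\begin{enumerate}
\item[E1)] No waste: $\int J_\phi(x,\rho(m))\,dm'\ge J_\phi(m)$ for every distribution $m'$ on $X_\phi$ with $\int r_\phi\,dm'\le r_\phi(m)$.
\item[E2)] Individual rationality: $J_\phi(m)\le W_\phi(\rho_{\max})$.
\item[E3)] Some offloading: $\rho(m)>\beta/\mu_3$.
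\end{enumerate}
We can now state the main result.

\begin{theorem}\label{thm:main}
(a) An MFE exists, and every MFE is implementable for every sequence $(T_N)$.

(b) If $\liminf T_N/N<\infty$, only MFEs are implementable.

(c) If $T_N/N\to\infty$, every enforceable point is implementable.
\end{theorem}

Part (a) is standard. For each $\rho$, the loads generated by mixtures of best responses to $\rho$ form a nonempty compact interval. This correspondence has a closed graph, so Kakutani's theorem gives an MFE. If the devices draw their policies from an MFE independently in each frame, the load is within $O(N^{-1/2})$ of $\rho(m)$ in mean, whatever one device does. Lemma~\ref{lem:cost} then gives $\epsilon_N=O(N^{-1/2})$. Parts (b) and (c) are proved in Sections~\ref{sec:short} and~\ref{sec:long}.

Call $m$ \emph{Pareto-optimal} if no operating point lowers the cost of one type without raising that of another. For these points the theorem gives a complete answer.

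\begin{corollary}\label{cor:opt}
A Pareto-optimal point that is not an MFE is implementable if and only if it satisfies E2 and $T_N/N\to\infty$. Condition E2 holds if the point weakly improves on some MFE for every type. In particular, it holds for every solution of Problem~\ref{prob:central} when the devices are identical.
\end{corollary}
\begin{IEEEproof}
A device that always plays a best response to $\rho_{\max}$ pays at most $W_\phi(\rho_{\max})+o(1)$. So E2 is necessary, and Theorem~\ref{thm:main}(b) shows that $T_N/N\to\infty$ is necessary.

For sufficiency we check E1 and E3. If $m'$ violated E1, substituting it for $m_\phi$ would not raise the load and would be a Pareto improvement. If E3 failed, no policy in use would have a cost depending on $\rho$. As $m$ is not an MFE, some type has a strictly better policy at $\rho(m)$. Moving a small mass to that policy would again be a Pareto improvement.

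Finally, an MFE $m^\circ$ has $J_\phi(m^\circ)=W_\phi(\rho(m^\circ))\le W_\phi(\rho_{\max})$, which proves the last two claims.
\end{IEEEproof}

\section{Short Horizons}\label{sec:short}
We prove Theorem~\ref{thm:main}(b) together with two complements. Call a profile \emph{non-relaying} if there is a fixed set $R$ of frames with two properties. In each frame of $R$, every device draws its policy from a fixed distribution, regardless of its history. Outside $R$, its choices are determined by private randomness and its own record from earlier frames of $R$. This describes individual review: each device collects evidence during review phases and then acts on that evidence alone.

\begin{theorem}\label{thm:short}
(a) In every $\epsilon$-Nash profile, every device $i$ satisfies
\begin{equation*}
\bar J_i(\sigma)\le\min_{x\in X_{\phi_i}}\frac1T\sum_t\E J_{\phi_i}(x,\rho_t)+\epsilon+C\sqrt{T/N}.
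\end{equation*}

(b) If $\liminf T_N/N<\infty$, every implementable point is an MFE.

(c) If $\liminf T_N/N^2=0$, every point implementable by non-relaying profiles is an MFE.
\end{theorem}
\begin{IEEEproof}
Fix a device $i$ of type $\phi$. Let $\mathsf P$ be the joint law of the other devices' choices and observations under $\sigma$. Let $\mathsf Q$ be the same law when $i$ plays a fixed policy $x$ in every frame. Given the others' past, their next choices have the same law under $\mathsf P$ and $\mathsf Q$. Given these choices as well, the law of their next observations is a mixture over the policy of $i$. The chain rule, convexity of KL and Lemma~\ref{lem:kl} give
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathsf Q\|\mathsf P)\le CT/N .
\end{equation}
Let $\rho_t^{-i}=\rho_t+O(1/N)$ be the load without the term of $i$. By Lemma~\ref{lem:cost}, the deviation costs $\E_{\mathsf Q}T^{-1}\sum_tJ_\phi(x,\rho_t^{-i})+O(N^{-1/2})$. Pinsker's inequality and \eqref{eq:kl} prove (a).

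For (b) and (c), let $x$ be a best response to $\rho(m)$, and put $Y=T^{-1}\sum_t|\rho_t^{-i}-\rho(m)|$. By \eqref{eq:impl}, $\E_{\mathsf P}Y\to0$. It suffices to show that $\E_{\mathsf Q}Y\to0$ along a subsequence. The deviation then costs $W_\phi(\rho(m))+o(1)$, which forces $J_\phi(m)=W_\phi(\rho(m))$.

In (b), pass to a subsequence on which \eqref{eq:kl} is bounded. For $y>0$, data processing gives
\begin{equation*}
\mathsf Q(Y>y)\log\frac1{\mathsf P(Y>y)}\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\log2 .
\end{equation*}
Thus $\mathsf Q(Y>y)\to0$. Since $Y$ is bounded, $\E_{\mathsf Q}Y\to0$.

In (c), apply Lemma~\ref{lem:kl} to any two devices other than $i$. The joint law of their records on $R$ changes by at most $CT/N^2$ in KL. Hence the joint law of their choices changes by at most $C\sqrt T/N$ in total variation. Each term in the expansion of $(\rho_t^{-i}-\rho(m))^2$ involves at most two devices, and the coefficients have bounded total size. The mean of this square therefore changes by at most $C\sqrt T/N$. Average over $t$ and apply the Cauchy--Schwarz inequality.
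\end{IEEEproof}

\section{Long Horizons: A Decentralized Protocol}\label{sec:long}
Suppose that one device sends a total of $D$ excess packets. This shifts the loss count of each other device by order $D/N$, against noise of order $\sqrt T$. It shifts the \emph{sum} of the counts by order $D$, against noise of order $\sqrt{NT}$. The protocol lets every device test this sum without exchanging messages.

\subsection{Testing an Average Through the ES}
Let each device $j$ hold a value $v_j\in[0,1]$, with average $\bar v$, and let $\theta\in[0,1]$ be a threshold. Put $\omega=\min_\phi(r_\phi^+-r_\phi^-)$. The routine $\mathrm{Test}(\theta)$ lasts $N$ frames. In each of them, device $j$ randomizes between $x_{\phi_j}^+$ and $x_{\phi_j}^-$ so that its mean rate is $r_{\phi_j}^-+\omega(1+v_j)/2$. The mean load is then $\varrho(\bar v)$, where
\begin{equation*}
\varrho(v)=\frac1{\mu_3}\Big(\beta+\frac1N\sum_jr_{\phi_j}^-+\frac{\omega(1+v)}2\Big).
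\end{equation*}
Let $h(v)=\varrho(v)/(1+\varrho(v))$. Device $j$ outputs $1$ if the sum of $F_j-h(\theta)S_j$ over the $N$ frames is positive, and $0$ otherwise.

\begin{lemma}\label{lem:test}
There is $c_1>0$ such that the following holds for $N\ge C$ and $\gamma\ge N^{-1/2}$, even if one device behaves arbitrarily. If $\bar v\ge\theta+\gamma$, each obedient device outputs $1$ with probability at least $1-e^{-c_1\gamma^2N}$. If $\bar v\le\theta-\gamma$, the same holds for the output $0$. The disobedient device may be assigned any value in $[0,1]$.
\end{lemma}
\begin{IEEEproof}
Condition on the past and on the current policy of the disobedient device. The mean load is $\varrho(\bar v)+O(1/N)$. By Lemma~\ref{lem:loss}(a), the next summand has mean $e_j(h(\bar v)-h(\theta)+O(1/N))$. We have $h'\ge c$. Also $e_j\ge c$, because $x^+_{\phi_j}$ is used with probability at least $c$. The mean thus has the correct sign and magnitude at least $c\gamma$. The summands lie in $[-1,1]$, so Azuma's inequality applies.
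\end{IEEEproof}

\subsection{The Protocol}
Fix a point $m$ satisfying E2 and E3. Let $e_\phi$ and $\ell_\phi^*$ be the exact values of $e_j$ and $\ell_j$ for type $\phi$ when all $N$ devices draw their policies from $m$. The latter is given by \eqref{eq:ell}. Set $\ell_\phi^*=0$ if $e_\phi=0$.

If $T\le2N^2/\log^2N$, the horizon is a single \emph{epoch}. Otherwise, divide it into epochs of lengths between $N^2/(2\log^2N)$ and $2N^2/\log^2N$. For an epoch of length $T_0$, put
\begin{gather*}
\kappa=T_0/N,\qquad\alpha=\kappa^{-1/2},\qquad K=\lfloor\sqrt\kappa\rfloor,\\
B=2\sqrt{T_0\log\kappa},\qquad\gamma=A\sqrt{(\log\kappa)/N},
\end{gather*}
where $A=\max\{1,2\sqrt{C_0},\sqrt{2/c_1}\}$. Divide the epoch into $K$ blocks whose lengths differ by at most one. For $\kappa\ge16$, these lengths lie between $3N$ and $3\alpha T_0$. The last $2N$ frames of a block carry two tests, and the others are \emph{review frames}. Each device runs Algorithm~\ref{alg} afresh in every epoch.

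\begin{algorithm}[h]
\caption{One epoch for device $j$ of type $\phi$}\label{alg}
Start with $Z_j=0$, active and not alarmed. In each block:
\begin{enumerate}
\item \emph{Review.} In each review frame, draw the policy from $m_\phi$. However, if alarmed and $r_\phi(m)<r_\phi^+$, play $x_\phi^+$. If active, add $F_j-\ell_\phi^*S_j$ to $Z_j$, and become inactive once $|Z_j|\ge B$.
\item \emph{Report.} Run $\mathrm{Test}(\frac12+2\gamma)$ with $v_j=\frac12+\frac{Z_j}{4B}$.
\item \emph{Vote.} Run $\mathrm{Test}(\alpha/2)$, with $v_j=1$ if inactive or if step 2 gave output $1$, and $v_j=0$ otherwise.
\item If step 3 gave output $1$, become alarmed and inactive for the rest of the epoch.
\end{enumerate}
\end{algorithm}

Stopping $Z_j$ at level $B$ keeps the reported value in $[0,1]$ without biasing it. The vote makes all devices act alike even if some of them misread the report. Together these two steps avoid a factor $\log N$ in the threshold.

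\begin{theorem}\label{thm:prot}
Let $m$ satisfy E2 and E3. Suppose that $\zeta\ge0$ and $\tau_\phi\in[0,\tau]$ satisfy, for all $\phi$ and $x\in X_\phi$,
\begin{equation}\label{eq:toll}
J_\phi(x,\rho(m))+\tau_\phi\big(r_\phi(x)-r_\phi(m)\big)\ge J_\phi(m)-\zeta .
\end{equation}
Let $\bar\kappa=\min\{T/N,\,N/\log^2N\}$, with $N\ge2$. There is $C$, independent of $\zeta$ and $\tau$, such that for $\bar\kappa\ge C$ Algorithm~\ref{alg} $\epsilon$-implements $m$ with
\begin{equation*}
\epsilon=\zeta+C(1+\tau)\frac{\log\bar\kappa}{\sqrt{\bar\kappa}} .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Obedient devices forget earlier epochs, and $\kappa$ is within a factor $2$ of $\bar\kappa$. It therefore suffices to treat one epoch. We may take $\kappa$ and $N$ large. Then $N^{-1/2}\le\alpha/4$ and $N^{-1/2}\le\gamma\le1/4$. Moreover,
\begin{equation}\label{eq:err}
e^{-c_1\gamma^2N}\le\kappa^{-2},\qquad KNe^{-c_1\alpha^2N/16}\le\kappa^{-1},
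\end{equation}
the second because $\alpha^2N\ge\frac12\log^2N$. The tests occupy at most a fraction $2\alpha$ of the epoch.

\emph{Step 1: the pooled noise.} Suppose that at most one device deviates. Let $\mathcal F_t$ contain everything before frame $t$, together with the deviator's policy in frame $t$. Let $M_t$ be the sum of the $Z_j$ of the obedient devices after frame $t$, minus the sum of the conditional means of its increments.

By Lemma~\ref{lem:conc}, $\exp(zM_t-C_0Ntz^2)$ is a supermartingale for $|z|\le1$. Apply the maximal inequality with $z=\pm\sqrt{(\log\kappa)/(C_0NT_0)}$. It gives $\max_t|M_t|\le2\sqrt{C_0NT_0\log\kappa}$ with probability at least $1-2/\kappa$. Put
\begin{equation*}
u=4BN\gamma=8A\alpha T_0\log\kappa .
\end{equation*}
Since $\sqrt{NT_0}=\alpha T_0$, we obtain
\begin{equation}\label{eq:M}
\PP\big(\max_t|M_t|>u\big)\le2/\kappa .
\end{equation}
Assign the value $\frac12$ to the deviator, if there is one. In each report, summing over the obedient devices,
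\begin{equation}\label{eq:v}
\bar v=\frac12+\frac{\gamma}{u}\sum_jZ_j .
\end{equation}

\emph{Step 2: all devices obey.} Until the first alarm, every review frame is played exactly according to $m$. Each $Z_j$ is then a martingale with increments in $[-1,1]$, and $\sum_jZ_j=M_t$. Consider four events.
\begin{itemize}
\item $\max_t|M_t|>u$. This has probability at most $2/\kappa$.
\item More than $\alpha N/8$ devices become inactive before the first alarm. By the maximal form of Azuma's inequality, each does so with probability at most $2e^{-B^2/(2T_0)}=2\kappa^{-2}$. Markov's inequality bounds the event by $16\kappa^{-3/2}$.
\item Some report has $\bar v\le\frac12+\gamma$ and more than $\alpha N/8$ outputs equal to $1$. Lemma~\ref{lem:test}, \eqref{eq:err} and Markov's inequality bound this by $8K\kappa^{-3/2}\le8/\kappa$.
\item Some vote has $\bar v\le\alpha/4$ and some output equal to $1$. Lemma~\ref{lem:test} and \eqref{eq:err} bound this by $1/\kappa$.
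\end{itemize}
If none of them occurs, \eqref{eq:v} and induction over the blocks show that no device is ever alarmed. So an alarm has probability at most $C/\kappa$. Lemma~\ref{lem:cost} and boundedness of the costs now give \eqref{eq:impl} with $\epsilon=C\alpha$.

\emph{Step 3: a large excess raises a general alarm.} Let device $i$, of type $\phi$, use an arbitrary strategy. In a review frame put $d_t=r_\phi(x_i(t))-r_\phi(m)$. Let $D_k$ be the sum of $d_t$ over the review frames of blocks $1,\dots,k$. Put $w=1/(\mu_3(1+\rho(m))^2)$ and $\bar e=\sum_\psi\PP(\psi)e_\psi$. By E3, $\bar e>0$.

Fix a review frame and an active device $j\ne i$. Start from the profile in which everyone uses $m$, and change the policy of $i$ to $x_i(t)$. By Lemma~\ref{lem:loss}(b), $\ell_j$ changes by $wd_t/N+O(N^{-2})$. Next switch the alarmed devices one at a time. Each switch raises a mean rate by a positive constant, so by the same lemma it does not decrease $\ell_j$ when $N$ is large. The increment of $Z_j$ therefore has conditional mean at least $e_{\phi_j}wd_t/N-CN^{-2}$. This is also true, trivially, if $e_{\phi_j}=0$.

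Sum over $j$. As long as fewer than $\alpha N$ obedient devices are inactive, the increment of $\sum_{j\ne i}Z_j$ has conditional mean at least
\begin{equation}\label{eq:drift}
w\bar e\,d_t-C_1\alpha
\end{equation}
for a constant $C_1$. Define the tolerance
\begin{equation*}
D=\frac{4u+C_1\alpha T_0}{w\bar e}\le C\alpha T_0\log\kappa .
\end{equation*}
Let $k^*$ be the first $k$ with $D_k>D$, or $\infty$ if there is none. Whether $k^*=k$ is known when the review of block $k$ ends. At that moment in block $k^*$ there are two cases.

If at least $\alpha N$ obedient devices are inactive, the vote has $\bar v\ge\alpha$. Otherwise \eqref{eq:drift} has held in every review frame so far. Outside the event in \eqref{eq:M}, we then have
\begin{equation*}
\sum_{j\ne i}Z_j\ge w\bar eD-C_1\alpha T_0-u=3u .
\end{equation*}
By \eqref{eq:v}, the report has $\bar v\ge\frac12+3\gamma$. By Lemma~\ref{lem:test} and Markov's inequality, at most $N/4$ obedient devices output $0$, except with probability $4\kappa^{-2}$. So the vote again has $\bar v\ge\alpha$.

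In both cases Lemma~\ref{lem:test} and \eqref{eq:err} apply to the vote. We conclude that, with probability at least $1-C/\kappa$, either $k^*=\infty$ or all obedient devices are alarmed at the end of block $k^*$.

\emph{Step 4: the deviator's cost.} In every review frame, each obedient device has mean rate at least that prescribed by $m$. Given $\mathcal F_t$, the load thus has mean at least $\rho(m)-C/N$ and variance at most $C/N$. Lemma~\ref{lem:cost}, monotonicity and Lipschitz continuity in $\rho$, and \eqref{eq:toll} give
\begin{equation*}
\E[J_{N,i}(\bm x(t))\mid\mathcal F_t]\ge J_\phi(m)-\zeta-\tau_\phi d_t-CN^{-1/2}.
\end{equation*}
Use this in the review frames of blocks $k\le k^*$. Over these frames, $\sum_td_t\le D+3\bar\mu\alpha T_0$.

If all obedient devices are alarmed after block $k^*$, each later review frame has mean load at least $\rho_{\max}-C/N$. Its conditional cost is at least $W_\phi(\rho_{\max})-CN^{-1/2}$, which by E2 is at least $J_\phi(m)-CN^{-1/2}$.

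Whether frame $t$ belongs to one of these two groups is $\mathcal F_t$-measurable. By Step 3, their expected total size is at least $T_0(1-2\alpha-C/\kappa)$. All other frames have nonnegative cost. The deviator's average cost is therefore at least
\begin{equation*}
J_\phi(m)-\zeta-C(1+\tau)\alpha\log\kappa .
\end{equation*}
Comparison with Step 2 proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(c)]
By the minimax theorem and E1,
\begin{equation*}
\sup_{\tau\ge0}\min_{x}\big[J_\phi(x,\rho(m))+\tau(r_\phi(x)-r_\phi(m))\big]=J_\phi(m).
\end{equation*}
So for every $\zeta>0$, \eqref{eq:toll} holds with finite $\tau_\phi$. The protocol depends on neither $\zeta$ nor $\tau_\phi$, and $\bar\kappa\to\infty$. Let $N\to\infty$ and then $\zeta\to0$ in Theorem~\ref{thm:prot}.
\end{IEEEproof}

If $m$ solves Problem~\ref{prob:central}, differentiate its objective along $(1-z)m_\phi+z\delta_x$ at $z=0$. This gives \eqref{eq:toll} with $\zeta=0$ and
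\begin{equation*}
\tau_\phi=\frac1{\mu_3}\sum_\psi\PP(\psi)\int\partial_\rho J_\psi(x,\rho(m))\,dm_\psi(x),
\end{equation*}
which is the congestion toll a planner would charge per packet. If $m$ also satisfies E2 and E3, the protocol achieves the effect of this toll without any payment. Its error is $O(\sqrt{N/T}\log(T/N))$ for $CN\le T\le N^2/\log^2N$.

\subsection{Discounted Costs}
The threshold does not depend on a known final frame.

\begin{corollary}\label{cor:disc}
Let the game continue forever, and replace the weights $1/T$ in \eqref{eq:cost} and \eqref{eq:impl} by $T^{-1}(1-1/T)^{t-1}$. Then Theorem~\ref{thm:main} remains true. In part (c), the profile can be chosen so that after any history no device can lower its normalized continuation cost by more than $o(1)$.
\end{corollary}
\begin{IEEEproof}
Part (a) is unchanged. For (b), apply the argument of Theorem~\ref{thm:short}(b), with the new weights, to the first $\lceil zT\rceil$ frames. The remaining frames have weight at most $e^{-z}$, and $z$ is arbitrary.

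For (c), use epochs of length $T_0\le N^2/\log^2N$ with $T_0/N\to\infty$ and $T_0/T\to0$. Within an epoch the weights agree up to a factor $1-T_0/T$. The estimates of Theorem~\ref{thm:prot} hold conditionally on any past, and so carry over with an extra error $O(T_0/T)$. After any history, the rest of the current epoch has weight at most $T_0/T$, and the protocol then restarts.
\end{IEEEproof}

\section{Illustrative Examples}
Take $\beta=\mu_3=1$ and devices that offload all tasks, so that $p=0$. By \eqref{eq:aoi}, the cost is $r+V(1+\rho)/r$. A suitable choice of $\lambda_\phi$ and of the range of $\mu_1$ lets $r$ vary over any compact interval in $(0,\infty)$.

\emph{Identical devices.} Let $V\ge1$ and $r\in[1,V+2]$. A common rate $r$ costs $f(r)=r+2V/r+V$. By Jensen's inequality, the centralized optimum is $\min f=V+2\sqrt{2V}$. The unique MFE rate $r^\circ$ solves $r^2=V(2+r)$ and costs $2r^\circ>2V$.

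Now let $T=o(N)$, and take any $o(1)$-Nash profiles, stationary or not. Let $\bar r$ be the expected rate averaged over devices and frames. Jensen's inequality bounds the average cost below by $f(\bar r)-o(1)$. Since the cost is affine in $\rho$, Theorem~\ref{thm:short}(a) bounds it above by $W(1+\bar r)+o(1)$. We have $f(r)\ge W(1+r)$, with equality only at $r^\circ$. So the average cost of every such sequence tends to $2r^\circ$. When $T/N\to\infty$, Algorithm~\ref{alg} attains $V+2\sqrt{2V}$ instead. The ratio of the two costs tends to $2$ as $V\to\infty$.

\emph{Two types.} Let $L\ge3$. Half of the devices have $V=L$ and $r_1\in[1,L^3]$. The other half have $V=L^2$ and $r_2\in[\frac12,1]$. In any MFE, $r_1=\min\{L^3,\sqrt{L(1+\rho)}\}$ and $\rho\ge r_1/2$. Hence $r_1\ge L/2$, and the second type pays at least $L^3/4$.

The point $r_1=r_2=1$ has load $2$ and costs $1+3L$ and $1+3L^2$. It satisfies E1 and E3. It also satisfies E2, because $\rho_{\max}>L^3/2$ makes the minmax costs at least $\sqrt2L^2$ and $L^5/2$. Once $T/N\to\infty$, the best implementable average cost therefore falls by a factor of order at least $L$, which is arbitrary.

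\section{Discussion and Conclusion}
In the repeated offloading game, the ratio $T/N$ decides whether selfish devices are confined to the mean-field equilibrium. While it is bounded, no other stationary operating point is implementable. Once it diverges, devices that see only their own packets can implement every individually rational Pareto-optimal point. For identical devices, selfishness and decentralization then need not cost anything relative to Problem~\ref{prob:central}.

Several limitations remain. The equilibria are approximate, as is usual in MFG theory, and we do not claim that exact equilibria have the same threshold. Frames are independent and in steady state, so age-dependent control within a frame is not covered. The protocol needs accurate parameters, because a change of order $1/N$ in $\beta$ looks like a deviation. We have not shown that the error rate in Theorem~\ref{thm:prot} is optimal, and we do not address uniqueness of the MFE in general.

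\end{document}
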